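# Sharp Sample Complexity Bounds for Explanation-Assisted Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In many graph classification tasks, a small explanation subgraph nearly determines the label. Zheng et al. (2024) bounded the sample complexity of learning from explained graphs by $O((d\log^2 d+\log\frac1\delta)/\epsilon^2)$. Here $d$ is the explanation-assisted VC dimension, and the probability $\zeta$ that two graphs with a common explanation have different labels must be at most $\epsilon/32$. This work improves the bound in two directions. Let $k=d+\log\frac e\delta$. First, the worst-case sample complexity is shown to be $\Theta(k/(\epsilon-\zeta)^2)$ for all $\zeta<\epsilon$. It is attained by their own learning rule, and no bound in terms of $d$ exists for $\zeta\ge\epsilon$. Next, classes whose members pairwise disagree on at most $D$ explanations are studied. For $\zeta\le\epsilon/2$ and $D\ge k$, it is shown that $O(\epsilon^{-1}\min\{\sqrt{kD},\,k^{2/3}D^{1/3}+k\log\log\frac1\epsilon\})$ samples suffice, and that each of the two expressions is optimal in its own range of $\epsilon$. This is new even for ordinary agnostic learning with deterministic labels. There it replaces the polylogarithmic factors of Ben-David et al. (2026) by an additive doubly logarithmic term, and shows that their rate is false if those factors are simply deleted.

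## 1. Introduction

Graph classifiers are used on molecules, proteins and social networks, where the label often depends on a small motif. Explainers for graph neural networks are designed to extract such a motif (Ying et al., 2019; Luo et al., 2020). If each training graph comes with its explanation, a learner can transfer its label to every other graph with that explanation.

Zheng et al. (2024) formalized this setting, building on the theory of transformation invariances of Shao et al. (2022). Their main result (Theorem 3.5) concerns explanation-assisted empirical risk minimization (EA-ERM) and states that

$$m_{EA}(\epsilon,\delta,\zeta;\mathcal H,\Psi)=O\Big(\frac{d\log^2d+\log(1/\delta)}{\epsilon^2}\Big)\qquad\text{if }\zeta\le\epsilon/32. \tag{1}$$

When each explanation belongs to a single graph and $\zeta=0$, the problem becomes agnostic learning with deterministic labels (Ben-David & Urner, 2014). In that special case the diameter $D$ of the class also matters. Ben-David et al. (2026) recently obtained the rate $(k+k^{2/3}D^{1/3})/\epsilon$ up to polylogarithmic factors, where $k=d+\log(e/\delta)$.

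The contributions of this work are as follows:

- To prove that $O(k/(\epsilon-\zeta)^2)$ samples suffice for EA-ERM for every $\zeta<\epsilon$, with a lower bound that matches in all four parameters. (Theorems 3.1 and 3.2)
- To show that $\zeta=\epsilon$ is exactly where explanations stop enlarging the family of learnable classes. (Proposition 3.3)
- To derive two faster bounds in terms of a diameter that counts explanations. One has no logarithmic loss, and the other loses only an additive $\log\log(1/\epsilon)$ term. (Theorem 4.1)
- To show that the optimal rate changes from $k^{2/3}D^{1/3}/\epsilon$ to $\sqrt{kD}/\epsilon$ when $\epsilon$ is doubly exponentially small. (Theorem 4.3 and Corollary 4.4)

Inside the window where this change takes place, our upper and lower bounds can still differ, by a factor of at most $O((\log\log\frac1\epsilon)^{1/3})$.

## 2. Preliminaries

We use the model of Zheng et al. (2024) with binary labels and the usual measurability conventions. Logarithms are natural. The letters $C,c$ denote positive universal constants that may change from line to line, while numbered constants are fixed.

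### 2.1 The Classification Problem

A classification problem $P$ is a distribution of pairs $(G,Y)$, where $G$ is a graph and $Y\in\{0,1\}$. We write $\mathrm{err}(f)=P(f(G)\ne Y)$, and $\mathrm{err}_{\mathcal T}(f)$ for the empirical error on a training set $\mathcal T\sim P^m$.

An explanation function $\Psi$ maps each graph to one of its subgraphs and has countable range. As in the original model, it satisfies

$$\text{Condition 1:}\qquad \Psi(G)\subseteq G'\ \Longrightarrow\ \Psi(G')=\Psi(G).$$

The set of graphs with a given explanation $s$ is called the *cell* $s$. A cell is *seen* if it contains a training graph. By Condition 1, the training explanations suffice to decide whether a test graph lies in a seen cell, and in which one.

**Definition 2.1 (Perturbation Invariance).** Let $p_s=P(\Psi(G)=s)$ and $\eta_s=P(Y=1\mid\Psi(G)=s)$. The problem $P$ is $(\Psi,\zeta)$-invariant if $\sum_s 2p_s\eta_s(1-\eta_s)\le\zeta$.

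### 2.2 Explanation-Assisted Learning Rules

An explanation-assisted rule receives $\mathcal T$ together with the explanations of its graphs, and returns a classifier. The rule may be randomized, and its output need not lie in the hypothesis class $\mathcal H$.

**Definition 2.2 (Sample Complexity).** $m_{EA}(\epsilon,\delta,\zeta;\mathcal H,\Psi)$ is the least $m$ for which some rule achieves error at most $\inf_{h\in\mathcal H}\mathrm{err}(h)+\epsilon$, with probability at least $1-\delta$, on every $(\Psi,\zeta)$-invariant problem.

**Definition 2.3 (EA-ERM).** On unseen cells, EA-ERM follows a minimizer of $\mathrm{err}_{\mathcal T}$ over $\mathcal H$. On a seen cell it takes a vote among the training examples in that cell.

We allow two kinds of vote. The *random vote* of Zheng et al. returns the label of a uniformly chosen example, which we take to be drawn anew at each query. The *majority vote* returns the more frequent label, breaking ties by the earliest example.

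### 2.3 Complexity Measures

**Definition 2.4 (Dimension and Diameter).** The explanation-assisted VC dimension $d$ is the largest size of a set of graphs, in distinct cells, that is shattered by $\mathcal H$. The *explanation diameter* is

$$D=\sup_{h,h'\in\mathcal H}\big|\{\Psi(G):h(G)\ne h'(G)\}\big|.$$

Both can be finite when the ordinary VC dimension and diameter are infinite. For instance, $d=D=2$ in Example 3.4 of Zheng et al. (2024). Throughout, we write

$$k=d+\log(e/\delta),\qquad \Delta=\epsilon-\zeta .$$

Let $m^*(\epsilon,\delta,\zeta;d,D)$ be the supremum of $m_{EA}$ over all pairs $(\mathcal H,\Psi)$ with dimension at most $d$ and diameter at most $D$. We allow $D=\infty$. Lower bounds on $m^*$ are stated in the range

$$d\ge2,\qquad D\ge C_0k,\qquad \epsilon,\delta\le 1/C_0, \tag{2}$$

where $C_0$ is a sufficiently large universal constant.

## 3. PAC Learnability of EA-ERM

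In this section, we determine the worst-case sample complexity in terms of the parameters appearing in (1). The difficulty is that $\mathcal H$ need not satisfy uniform convergence. However, it has VC dimension at most $d$ on any set consisting of one graph from each cell. We couple the training set with a random set of this kind, and obtain a uniform Good–Turing estimate of the error on the unseen cells.

**Theorem 3.1 (Sample Complexity of EA-ERM).** *On every $(\Psi,\zeta)$-invariant problem, with probability at least $1-\delta$, EA-ERM with either vote has error at most*

$$\inf_{h\in\mathcal H}\mathrm{err}(h)+\zeta+C\sqrt{k/m}.$$

*Hence, for all $0\le\zeta<\epsilon<1$,*

$$m_{EA}(\epsilon,\delta,\zeta;\mathcal H,\Psi)\le C\,\frac{d+\log(e/\delta)}{(\epsilon-\zeta)^2}.$$

Appendix A.1 contains the proof.

The lower bound outlined by Zheng et al. uses noiseless problems on a shattered set. Such problems are realizable, so they only give the order $k/\epsilon$. We instead add one noisy cell to the block constructions of Ben-David & Urner (2014) and Ben-David et al. (2026).

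**Theorem 3.2 (Lower Bound).** *Under (2), for all $0\le\zeta<\epsilon$,*

$$m^*(\epsilon,\delta,\zeta;d,D)\ge c\min\Big\{\frac{k}{\Delta^2},\ \frac{k^{2/3}D^{1/3}}{\Delta}\Big\}.$$

*In particular, $m^*(\epsilon,\delta,\zeta;d,\infty)=\Theta\big(k/(\epsilon-\zeta)^2\big)$.*

The restriction $\zeta<\epsilon$ is needed for every class of infinite VC dimension.

**Proposition 3.3 (Invariance Threshold).** *Let $\epsilon,\delta\in(0,1/2)$, and suppose there are at least two cells. If $\zeta<\epsilon$, then $m_{EA}$ is finite if and only if $d<\infty$. If $\zeta\ge\epsilon$, then $m_{EA}$ is finite if and only if $VC(\mathcal H)<\infty$.*

These two statements are proved in Appendices A.2 and A.3.

## 4. PAC Learnability under Bounded Explanation Diameter

The previous section ignores a source of gain: on seen cells, voting corrects mistakes of the best hypothesis. When $D$ is finite, this gain offsets much of the estimation error.

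**Theorem 4.1 (Sample Complexity under Bounded Diameter).** *For every $(\mathcal H,\Psi)$ and all $0\le\zeta<\epsilon<1$,*

$$m_{EA}\le\frac C\Delta\Big(k+\min\Big\{\sqrt{kD},\ \ k^{2/3}D^{1/3}+k\log\log\frac{16}\Delta\Big\}\Big)+\frac{C\zeta\log(e/\delta)}{\Delta^2}.$$

The proof is in Appendix A.4. For $\zeta\le\epsilon/2$, the last term is absorbed by the first.

In view of Theorem 3.2, one might expect the doubly logarithmic term to be removable. The following class shows that it is not.

**Example 4.2.** Take $r$ rooted trees of depth $B$, and let each non-root node be a graph that forms its own cell. A hypothesis picks one root-to-leaf path in each tree and assigns label 1 exactly to the nodes on these paths. No two nodes of one tree are shattered, so the dimension is at most $r$. The diameter is at most $2rB$.

Suppose each node of the best path is drawn $B^{-1/2}$ times on average. With constant probability, none of them is drawn twice. If the branching grows fast enough, the path can then be hidden among many light nodes, and memorizing those nodes gains almost nothing. The learner loses about $\sqrt B/m$ per tree.

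**Theorem 4.3 (Lower Bound at High Accuracy).** *Under (2), if $\log\log(1/\epsilon)\ge D$, then for every $\zeta\ge0$,*

$$m^*(\epsilon,\delta,\zeta;d,D)\ge c\sqrt{kD}/\epsilon .$$

*The bound holds for a finite class that does not depend on $\epsilon$, with one graph per cell and deterministic labels.*

Appendix A.5 gives the proof. It follows that no bound of the form $k^{2/3}D^{1/3}\,\mathrm{polylog}(d,D,1/\delta)/\epsilon$ holds for agnostic learning with deterministic labels.

**Corollary 4.4 (Three Regimes).** *Under (2), for $\zeta\le\epsilon/2$,*

$$m^*=\begin{cases}\Theta\big(k/\epsilon^2\big)&\text{if }\ 1/\epsilon\le(D/k)^{1/3},\\[2pt] \Theta\big(k^{2/3}D^{1/3}/\epsilon\big)&\text{if }\ \log\log(1/\epsilon)\le(D/k)^{1/3}\le1/\epsilon,\\[2pt] \Theta\big(\sqrt{kD}/\epsilon\big)&\text{if }\ \log\log(1/\epsilon)\ge D.\end{cases}$$

*For all other $\epsilon$, the upper and lower bounds differ by a factor $O((\log\log\frac1\epsilon)^{1/3})$.*

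*Proof.* Combine Theorems 3.1, 3.2, 4.1 and 4.3. For the last claim, use $\min\{x^{1/2},y\}\le x^{1/3}y^{1/3}$ with $x=D/k$ and $y=\log\log(1/\epsilon)$. ∎

## 5. Additional Related Work

**Invariances and Optimal Agnostic Learning.** Shao et al. (2022) proved the agnostic bound $O((d\log^2(d/\epsilon)+\log\frac1\delta)/\epsilon^2)$ under group invariance. Our proofs use only the partition into cells, so Theorem 3.1 removes their logarithms when there are countably many orbits. Conversions from leave-one-out to PAC guarantees (Dughmi et al., 2025) have recently produced optimal agnostic learners for total classes (Mathiasen et al., 2026) and partial classes (Zou, 2026). They offer another plausible route to the rate $k/\epsilon^2$ at $\zeta=0$, with a different learner. Those results do not address EA-ERM, the dependence on $\zeta$, or the diameter.

**Deterministic Labels.** Ben-David & Urner (2014) introduced the diameter and proved the bound $\widetilde O(D/\epsilon)$. Bousquet & Zhivotovskiy (2021) sharpened its logarithmic factor and extended it to bounded noise. The exponents in $k^{2/3}D^{1/3}$, the corresponding noiseless lower bound, and the analysis of ERM combined with memorization are due to Ben-David et al. (2026). Theorem 4.1 contains their setting, over countable domains, as a special case.

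**Techniques.** The estimate on unseen cells is a uniform version of that of Good (1953), and its concentration step follows Kontorovich (2014). Forming a cover from all labelings of a sample is an idea of Hopkins et al. (2022). Intersecting the error regions of consistent classifiers goes back to Simon (2015) and Hanneke (2016). The dichotomy in Lemma A.6 is inspired by the win-win argument of Hanneke et al. (2024). Second-moment calculations for planted paths appear in Arias-Castro et al. (2008).

## 6. Conclusion

The worst-case sample complexity of explanation-assisted learning was determined up to constants as a function of $d,\epsilon,\delta$ and $\zeta$, and EA-ERM was shown to attain it. The explanation diameter was then shown to give rise to three regimes, each with matching bounds. The exact rate in the window $(D/k)^{1/3}<\log\log(1/\epsilon)<D$ remains open. So does a characterization for each individual class, since our matching lower bounds are worst-case. Computational efficiency was not considered.

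## Appendix A. Proofs

Besides Sauer's lemma and the Chernoff and Bernstein inequalities, we use the following standard results.

- **Entropy bound** (Haussler, 1995). A family of sets of VC dimension at most $d$, with $d\ge1$, has $L_2(\mu)$ covering numbers at most $(C/\rho)^{Cd}$ at radius $\rho\le1$, for every probability measure $\mu$. We apply it through Dudley's entropy integral.
- **Talagrand's inequality** (Klein & Rio, 2005). Let $W$ be a supremum of absolute values of sums of independent centered terms bounded by 1, where each sum has variance at most $v$. Then $W\le C(\mathbb EW+\sqrt{vu}+u)$ with probability at least $1-e^{-u}$.
- **Negative association** (Joag-Dev & Proschan, 1983). Multinomial counts satisfy $\mathbb E\prod_s\phi_s(N_s)\le\prod_s\mathbb E\phi_s(N_s)$ for nonnegative nonincreasing functions $\phi_s$.
- **Bretagnolle–Huber inequality.** Every test between two equally likely distributions errs with probability at least $\frac14e^{-\mathrm{KL}}$.

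**Representatives.** Let $\mathcal S=\{s:p_s>0\}$. Extend $\mathcal T$ to an infinite i.i.d. sequence, and let the *representative* $Z_s$ be its first labeled example in cell $s$. The $Z_s$ are independent with laws $P(\cdot\mid\Psi(G)=s)$, and they are independent of the sequence of cells. Given an initial segment of the data, the representatives of the cells it misses keep these laws.

For a classifier $f$, define

$$M(f)=\{s\in\mathcal S:f\text{ misclassifies }Z_s\},\qquad U(f)=P\big(f(G)\ne Y,\ \Psi(G)\text{ is unseen}\big).$$

For every value of $Z=(Z_s)$, the family $\{M(h):h\in\mathcal H\}$ has VC dimension at most $d$. In the upper bounds, $h^*\in\mathcal H$ is a fixed hypothesis whose error is within $1/m$ of the infimum.

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Seen Cells).** *For either vote and any $u>0$, with probability at least $1-e^{-u}$, the seen cells contribute at most $\zeta+C\sqrt{\zeta u/m}+Cu/m$ to the error.*

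*Proof.* Fix a cell and drop its index. Let $\beta=\min\{\eta,1-\eta\}$, $\gamma=1-2\beta$ and $\lambda=mp$, and let $N$ be the number of training examples in the cell. Let $V$ be the probability, given $\mathcal T$, that the vote returns the label of probability $\beta$, with $V=0$ if $N=0$. The cell contributes at most $p(\beta+\gamma V)$. Invariance says that $\sum p(\beta+\gamma\beta)\le\zeta$.

Fix $0<t\le1/16$ and put $x=t\lambda\gamma$. We find a nonincreasing function $\phi$ such that

$$\mathbb E[e^{xV}\mid N]\le\phi(N),\qquad \mathbb E\phi(N)\le\exp(\beta x+C\beta t^2\lambda). \tag{3}$$

We use $e^x-1\le x+x^2e^x$ throughout.

*Random vote.* Given $N\ge1$, the variable $NV$ is $\mathrm{Bin}(N,\beta)$. If $N\ge\lambda/2$, the conditional expectation is at most $\exp(\beta x+\beta x^2/N)\le\exp(\beta x+2\beta t^2\lambda)$. By convexity it is always at most $1+\beta(e^x-1)$. So we may take

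$$\phi(N)=\exp(\beta x+2\beta t^2\lambda)+\beta x^2e^x\,\mathbb 1(N<\lambda/2).$$

Since $\Pr(N<\lambda/2)\le e^{-\lambda/8}$ and $x\le\lambda/16$, (3) holds.

*Majority vote.* If $\gamma<8t$, then $\beta\ge1/4$, and $\phi=e^x\le e^{32\beta t^2\lambda}$ works. Otherwise, note that

$$\Pr(V=1\mid N)\le\min\big\{\beta,\ (4\beta(1-\beta))^{N/2}\big\}\le4e\beta\, e^{-N\gamma^2/2}.$$

Take $\phi(N)=1+\beta x+4e\beta x^2e^xe^{-N\gamma^2/2}$. We have $\mathbb Ee^{-N\gamma^2/2}\le e^{-\lambda\gamma^2/4}$ and $x\le\lambda\gamma^2/8$. The last term of $\phi$ therefore has mean at most $4e\beta t^2\lambda\cdot\lambda\gamma^2e^{-\lambda\gamma^2/8}\le C\beta t^2\lambda$, which gives (3).

The cells are independent given their counts. By (3) and negative association,

$$\mathbb E\exp\Big(tm\sum p\gamma(V-\beta)\Big)\le e^{Ct^2m\zeta}.$$

Hence the total contribution is at most $\zeta+Ct\zeta+u/(tm)$ with probability at least $1-e^{-u}$. It remains to optimize over $t\le1/16$. ∎

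**Lemma A.2 (Unseen Cells).** *For any $u>0$, with probability at least $1-2e^{-u}$, every $h\in\mathcal H$ satisfies $U(h)\le\mathrm{err}_{\mathcal T}(h)+C\sqrt{(d+u)/m}$.*

*Proof.* We may assume $u\le m$. First let the sample size be Poisson with mean $m$, so that the counts $N_s$ are independent Poisson variables with means $\lambda_s=mp_s$. Define

$$\xi_s=\lambda_s\mathbb 1(N_s=0)-\mathbb 1(N_s=1),\qquad W=\sup_{h\in\mathcal H}\sum_{s\in M(h)}\xi_s.$$

Then $\mathbb E\xi_s=0$ and $\mathbb E\xi_s^2\le\lambda_s$. For $|t|\le1/2$ we also have $\mathbb Ee^{t\xi_s}\le1+t^2\,\mathbb E[\xi_s^2e^{|\xi_s|/2}]\le e^{Ct^2\lambda_s}$.

Condition on $Z$. Symmetrization and the entropy bound, with $\mu_s\propto\xi_s^2$, give $\mathbb EW\le C\sqrt d\,\mathbb E\|\xi\|_2\le C\sqrt{dm}$. Replacing $\xi_s$ by an independent copy $\xi_s'$ changes $W$ by a symmetric random variable bounded by $|\xi_s-\xi_s'|$. By Jensen's inequality, the corresponding Doob martingale increment has conditional moment generating function at most $\mathbb E\cosh(t(\xi_s-\xi_s'))\le e^{Ct^2\lambda_s}$. Therefore

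$$\mathbb Ee^{tW}\le\exp\big(Ct\sqrt{dm}+Ct^2m\big),\qquad 0\le t\le1/2. \tag{4}$$

Now condition on the sample instead. The conditional mean of $\sum_{s\in M(h)}\xi_s$ is $mU(h)$ minus the number of mistakes of $h$ in cells seen exactly once. Thus

$$W_0:=\sup_{h\in\mathcal H}\big(mU(h)-\#\{\text{training mistakes of }h\}\big)\le\mathbb E[W\mid\text{sample}].$$

By Jensen's inequality, $W_0$ also satisfies (4). Taking $t=\frac12\sqrt{u/m}$ gives $W_0\le C\sqrt{(d+u)m}$ with probability at least $1-e^{-u}$.

Adding examples cannot increase $W_0$, and the Poisson sample size is at most $m$ with probability at least $1/2$. So the failure probability for a sample of size exactly $m$ is at most $2e^{-u}$. ∎

To prove the theorem, let $\hat h$ be the empirical minimizer and take $u=\log(4/\delta)$. By Hoeffding's inequality, $\mathrm{err}_{\mathcal T}(\hat h)\le\mathrm{err}_{\mathcal T}(h^*)\le\mathrm{err}(h^*)+\sqrt{u/m}$ with probability at least $1-e^{-u}$. The error of EA-ERM is $U(\hat h)$ plus the contribution of the seen cells. The two lemmas now give the claim when $k\le m$, and it is trivial otherwise. ∎

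### A.2 Proof of Theorem 3.2

We begin with two observations that are also used in Appendix A.5.

First, every countable set partitioned into cells can be realized by graphs. Represent the $i$-th element of the $j$-th cell by the disjoint union of a cycle of length $j+2$ and a path on $i$ vertices, and let $\Psi$ return the cycle. Condition 1 then holds.

Second, let $(r,\nu)$ be whichever of $(d-1,1)$ and $(1,\log(1/\delta))$ has the larger product, so that $k/4\le r\nu\le k$. Then:

> $(*)$ If $r$ events have average probability at least $\frac14e^{-\nu/2}$, then with probability at least $ce^{-\nu/2}$, at least $r/16$ of them occur.

This is immediate if $r=1$. If $\nu=1$, it follows from $\frac14e^{-1/2}>\frac1{16}$. In both cases $ce^{-\nu/2}>\delta$ once $C_0$ is large. It therefore suffices to construct a random problem on which every rule fails with probability at least $ce^{-\nu/2}$.

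**Step 1: The construction.** We may assume $D<\infty$. Take $r$ blocks, each consisting of $B=\lfloor(D-1)/r\rfloor$ one-graph cells, and let $N=rB\ge D/2$. Add a one-graph anchor cell and one infinite cell. Let $\mathcal H$ consist of the classifiers that are constant on each block and zero on the anchor. Its dimension is $r+1\le d$ and its diameter is $N+1\le D$. Set

$$\gamma=\max\{(k/D)^{1/3},\,512\Delta\}\le\tfrac12,\qquad w=256\Delta/\gamma\le\tfrac12 .$$

Spread mass $w$ uniformly over the blocks, and mass $2\zeta$ uniformly over $N'$ graphs of the infinite cell. Put the remaining mass on the anchor, with label 0.

Draw $\theta\in\{0,1\}^r$ uniformly. Independently give each graph in block $j$ a fixed label, equal to $\theta_j$ with probability $(1+\gamma)/2$. Give the $N'$ graphs fixed, independent, uniform labels. Every resulting problem is $(\Psi,\zeta)$-invariant. We compare the output $\hat f$ with the hypothesis that equals $\theta$ on the blocks and is correct on the infinite cell.

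**Step 2: The excess error.** Let $m\le2^{-11}r\nu/(\gamma^2w)$. The right side has the order claimed in the theorem. With probability at least $1/2$, at most $m'=2wm$ block graphs are seen. Condition on such an unlabeled sample, and note that $m'\le\gamma N/512$ and $3\gamma^2m'/r\le\nu/2$.

Let $\hat\theta_j$ be the majority value of $\hat f$ on block $j$. If $m_j$ graphs of that block are seen, the divergence between the two laws of their labels is at most $3m_j\gamma^2$. So $\Pr(\hat\theta_j\ne\theta_j)\ge\frac14e^{-3m_j\gamma^2}$. By convexity and $(*)$, at least $r/16$ blocks are misjudged with probability at least $ce^{-\nu/2}$.

On that event, $\hat f$ disagrees with $\theta$ on at least $N/32-m'\ge N/64$ unseen graphs. Given the sample, $\theta$ and $\hat f$, each of them is independently a mistake of $\hat f$ with probability $(1+\gamma)/2$, and a mistake of $\theta$ otherwise. A binomial variable reaches the integer part of its mean with probability at least $1/2$. With that conditional probability, the excess error on the blocks is at least

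$$\frac wN\Big(\frac{\gamma N}{64}-2-m'\Big)\ge\frac{w\gamma}{128}=2\Delta,$$

where we used $\gamma N\ge512$, which follows from (2).

As $N'\to\infty$, the error of $\hat f$ on the infinite cell tends to $\zeta$ in probability. For large $N'$, the total excess error thus exceeds $\zeta+\Delta=\epsilon$ with probability at least $ce^{-\nu/2}$. ∎

### A.3 Proof of Proposition 3.3

Finiteness follows from Theorem 3.1 in the first case and from ordinary ERM in the second.

For the converses, label $N'$ shattered graphs uniformly at random. The number of mistakes that a rule with $m$ examples makes on them dominates $\mathrm{Bin}(N'-m,\frac12)$. As $N'\to\infty$, it exceeds $N'/2$ with probability at least $\frac12-o(1)>\delta$.

If $d=\infty$, choose these graphs in distinct cells and use the uniform distribution on them. The problem is realizable and $(\Psi,0)$-invariant, so $m_{EA}=\infty$.

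Now let $\zeta\ge\epsilon$ and $VC(\mathcal H)=\infty$. The complements of two distinct cells cover the domain, so there is a graph $G_0$ such that $\mathcal H$ has infinite VC dimension outside the cell of $G_0$. For some label $y_0$, the same is true of $\{h:h(G_0)=y_0\}$. Put mass $1-2\epsilon$ on $(G_0,y_0)$, and spread mass $2\epsilon$ uniformly over $N'$ graphs outside that cell which this subclass shatters. The problem is realizable. It is $(\Psi,\epsilon)$-invariant because $2\eta(1-\eta)\le1/2$. The error of the rule exceeds $\epsilon$ with probability greater than $\delta$. ∎

### A.4 Proof of Theorem 4.1

Assume $D<\infty$. In this proof, $k$ denotes the integer $d+\lceil\log(C/\delta)\rceil$, which affects only the constants. Let $n=m/8\ge k$.

The learner cuts the data into consecutive segments of independent Poisson lengths. The *learning segments* have total mean at most $3n$ and produce a classifier $\hat f$. One further segment has mean $n$. All segments fit into $\mathcal T$ except with probability at most $e^{-k}$. The final classifier takes the majority vote on cells seen in $\mathcal T$ and follows $\hat f$ elsewhere.

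Put $q_s=1-e^{-np_s}$, and define

$$q(A)=\sum_{s\in A}q_s,\qquad q^2(A)=\sum_{s\in A}q_s^2,\qquad L(f)=q(M(f)),\qquad Q(f)=q^2(M(f)).$$

A *$w$-sample* is a random set that contains each $s$ independently with probability $w_s$. The cells hit by a segment of mean $n$ form a $q$-sample $S$, and the learner knows their representatives. *ERM on $S$* means minimizing $|M(f)\cap S|$.

**Step 1: Reduction to the representatives.** Define

$$X=L(\hat f)-L(h^*)-\tfrac14Q(h^*).$$

The last term accounts for the gain from voting.

**Lemma A.3.** *Suppose that $a\ge k$ and $\mathbb E[(X-a)_+\mid Z]\le Cae^{-k}$ for every $Z$. Then $U(\hat f)\le\mathrm{err}(h^*)+11a/n$ with probability at least $1-Ce^{-k}$.*

*Proof.* For $x=q_s+q_s^2/4$, we have $8(e^{x/8}-1)\le x+x^2/8\le q_s+q_s^2/2\le np_s$. Since the $Z_s$ are independent,

$$\mathbb E\exp\Big(\tfrac18\big(L(h^*)+\tfrac14Q(h^*)-n\,\mathrm{err}(h^*)\big)\Big)\le1 .$$

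Combining this with $(y-8k)_+\le8e^{y/8-k}$ and the hypothesis gives

$$\mathbb E\big(L(\hat f)-n\,\mathrm{err}(h^*)-9a\big)_+\le Cae^{-k}.$$

Let $\mathcal U$ be the set of cells missed by the learning segments, and let $e_s$ be the conditional error of $\hat f$ on cell $s$. Then $\Lambda:=\sum_{s\in\mathcal U}q_se_s$ is at most the conditional mean of $L(\hat f)$ given those segments. By the inequalities of Jensen and Markov, $\Lambda\le n\,\mathrm{err}(h^*)+10a$ with probability at least $1-Ce^{-k}$.

Finally, let $N_s$ be the counts in the last segment. Then $nU(\hat f)\le\sum_{s\in\mathcal U}np_se_s\mathbb 1(N_s=0)$. By convexity, given the learning segments,

$$\mathbb E\exp\big(np_se_s\mathbb 1(N_s=0)\big)\le1+q_se_s .$$

So the sum exceeds $\Lambda+k$ with probability at most $e^{-k}$. ∎

From now on, fix $Z$. Classifiers are counted and compared as functions on $\mathcal S$, through their values on the representatives. Fix $h_0\in\mathcal H$ in advance, and write $M_0=M(h_0)$.

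If $D\le k$, then $\hat f=h_0$ satisfies the hypothesis of Lemma A.3 with $a=k$. So assume $D>k$, and put $b=13D/k$. Our outputs will differ from $h_0$ on at most $2D$ cells, so $X\le3D-Q(h^*)/4$. We may thus assume $Q(h^*)\le12D$, which gives

$$q^2(M_0)\le kb. \tag{5}$$

Since $X\le kb$, integrating the tail shows that the hypothesis of Lemma A.3 follows from

$$\Pr(X>au/k\mid Z)\le Ce^{-u}+2e^{-k}/b\qquad\text{for all }u\ge k. \tag{6}$$

Below, $u\ge k$ is arbitrary, and the rules do not depend on it.

**Step 2: Two deviation bounds.** The first is a standard localized VC bound.

**Lemma A.4.** *Let $\mathcal A$ be a family of subsets of a finite set $E$, of VC dimension $O(k)$. Suppose $w(A)\le v$ for all $A\in\mathcal A$, and $w(E)\le\theta v$ with $\theta\ge e$. Put $\ell=k\log\theta+u$. With probability at least $1-e^{-u}$, a $w$-sample $S$ from $E$ satisfies*

$$\sup_{A\in\mathcal A}\big||A\cap S|-w(A)\big|\le C(\sqrt{v\ell}+\ell).$$

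*Proof.* Let $\mu$ be the mean of the supremum, and let $V=\max_A|A\cap S|$. Symmetrization and the entropy bound give $\mu\le C\,\mathbb E\sqrt{kV\log(e|S|/V)}$. We have $V\log(e|S|/V)\le V\log\theta+|S|/\theta$ and $\mathbb EV\le v+\mu$. Hence $\mu\le C\sqrt{k(v+\mu)\log\theta}$. Solve for $\mu$ and apply Talagrand's inequality. ∎

Given a reference classifier $f^*$, let $\psi(A)=q(A)-2q(A\cap M(f^*))$. This is the change in $L$ when $f^*$ is flipped on $A$. Its unbiased estimate from a $q$-sample $S$ is $\hat\psi(A)=|A\cap S|-2|A\cap M(f^*)\cap S|$. By Cauchy–Schwarz,

$$\operatorname{Var}\hat\psi(A)\le q(A)\le\psi(A)+2\sqrt{|A|\,Q(f^*)}. \tag{7}$$

**Lemma A.5.** *Let $\mathcal F$ be a finite class whose members differ from $f^*$ on at most $3D$ cells. Suppose $\sigma\ge\sqrt{3DQ(f^*)}$, $\min_{\mathcal F}L\le L(f^*)+\sigma$ and $v\ge\log|\mathcal F|+u$. With probability at least $1-2e^{-u}$, the ERM $\hat f$ on a $q$-sample satisfies*

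$$L(\hat f)\le\min_{\mathcal F}L+C_1(\sqrt{v\sigma}+v).$$

*Proof.* Apply Bernstein's inequality to $\hat\psi(\{f\ne f^*\})$ for all $f\in\mathcal F$. Let $y=L(\hat f)-\min_{\mathcal F}L$. By (7), the variances for $\hat f$ and for a minimizer of $L$ are at most $y+3\sigma$. Hence $y\le C\sqrt{v(y+3\sigma)}+Cv$, which implies the claim. ∎

We will also use Young's inequality in the form

$$C\sqrt v\,(DQ)^{1/4}\le\tfrac14Q+C'v^{2/3}D^{1/3}. \tag{8}$$

**Step 3: A rule with $a=C\sqrt{kD}$.** Let $J=\lceil\log_4(D/k)\rceil$. For $0\le i<J$, take a segment of mean $2^{-i}n$, and let $R_i$ be the set of cells of $M_0$ that it hits at least twice. Cells $s\in M_0$ enter $R_i$ independently, with probability between $4^{-i-1}q_s^2$ and $q_s^2$. The lower bound follows by asking for one hit in each half of the Poisson process. The upper bound follows by considering its first two waiting times separately.

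Using only $R_i$ and its representatives, choose $\mathcal N_i\subseteq\mathcal H$ with one hypothesis for each labeling of $R_i$ that $\mathcal H$ realizes. Given $g_i\in\mathcal N_i$ for each $i$, and $h\in\mathcal H$, form the classifier that follows $h$ wherever some $g_i$ differs from $h_0$, and follows $h_0$ elsewhere. Let $\mathcal F$ be the class of all these classifiers. The output $\hat f$ is the ERM over $\mathcal F$ on a fresh $q$-sample.

*The class is small.* By (5), $\sum_i|R_i|\le3Jbu$ with probability at least $1-e^{-u}$. The region where some $g_i$ differs from $h_0$ has at most $JD$ cells. By Sauer's lemma,

$$\log|\mathcal F|\le(J+1)\,u\log(3eJb)\le Cu\log^2b .$$

*The class contains a good classifier.* Let $g_i^*\in\mathcal N_i$ agree with $h^*$ on $R_i$. Define

$$E_J=M_0\setminus M(h^*),\qquad E_i=E_{i+1}\cap\{g_i^*\ne h^*\}.$$

Then $|E_J|\le D$, the set $E_{i+1}$ is independent of $R_i$, and $E_i\cap R_i=\emptyset$. We claim that, with probability at least $1-Ce^{-u}$,

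$$q^2(E_i)\le C_24^i(u+i)\qquad\text{for all }i.$$

This holds for $i=J$. Suppose it holds for $i+1$. If $q^2(E_{i+1})\le C_24^i(u+i)$, there is nothing to prove. Otherwise put $w_s=4^{-i-1}q_s^2$, so that $w(E_{i+1})\ge C_2(u+i)/4$. The set $R_i$ can be coupled to contain a $w$-sample from $E_{i+1}$. Apply Lemma A.4 to the sets $E_{i+1}\cap\{g\ne h^*\}$, $g\in\mathcal H$, with $v=w(E_{i+1})$, $\theta=e$, and $u+i$ in place of $u$. For large $C_2$, with probability at least $1-e^{-u-i}$, this gives

$$q^2(E_i)\le\tfrac18q^2(E_{i+1})\le C_24^i(u+i).$$

The claim follows.

Let $f^*\in\mathcal F$ be formed from the $g_i^*$ and $h^*$. Then $M(f^*)\subseteq M(h^*)\cup E_0$. Since $q(E_0)\le\sqrt{D\,q^2(E_0)}$, we obtain

$$L(f^*)\le L(h^*)+C\sqrt{Du},\qquad Q(f^*)\le Q(h^*)+Cu .$$

Apply Lemma A.5 and (8) with $v=Cu\log^2b$. With probability at least $1-Ce^{-u}$,

$$X\le C\big(\sqrt{Du}+v^{2/3}D^{1/3}+v\big)\le Cu\sqrt b .$$

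This is (6) with $a=C\sqrt{kD}$.

**Step 4: Removing the logarithm from the leading term.** For the second rule, plain ERM would lose a power of $\log b$ in the leading term. We show that either this loss does not occur, or a combination of a few classifiers is strictly better than the reference.

**Lemma A.6.** *Let $\mathcal F$ have VC dimension $O(k)$ and at most $b^{8k}$ members, each differing from $h_0$ on at most $D$ cells. There is a rule using two $q$-samples whose output $\hat f$ differs from $h_0$ on at most $2D$ cells and has the following property. For every $f^*\in\mathcal F$ and $u\ge k$, with probability at least $1-Ce^{-u}$,*

$$L(\hat f)\le L(f^*)+C\sqrt u\,\big(DQ(f^*)\big)^{1/4}+Cu\log^{5/2}b .$$

*Proof.* Let $I=\lceil\log_2\log b\rceil$ and $K=4^I$. Given $f,f_0,\dots,f_K\in\mathcal F$, form the classifier that follows $f$ wherever some $f_i$ differs from $f_0$, and follows $f_0$ elsewhere. These classifiers form a class $\mathcal F'\supseteq\mathcal F$. Let $\hat f_1$ and $\hat f_2$ be the ERMs over $\mathcal F$ and $\mathcal F'$ on the first sample. The output is the ERM over $\{\hat f_1,\hat f_2\}$ on the second sample.

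For the analysis, set

$$v=8(K+2)k\log b+u,\qquad \sigma=\sqrt{3DQ(f^*)}+C_3u\log^5b,\qquad \rho=C_1(\sqrt{v\sigma}+v).$$

Since $K\le4\log^2b$, a large $C_3$ ensures $\rho\le\sigma/\sqrt K$. By Lemma A.5, with probability at least $1-4e^{-u}$,

$$L(\hat f_1)\le L(f^*)+\rho,\qquad L(\hat f_2)\le\min_{\mathcal F'}L+\rho .$$

*Case 1: $\min_{\mathcal F'}L\le L(f^*)-\rho$.* Then $L(\hat f_2)\le L(f^*)$.

*Case 2: $\min_{\mathcal F'}L>L(f^*)-\rho$.* Let $\mathcal A$ consist of the sets $A=\{f\ne f^*\}$, $f\in\mathcal F$, with $\psi(A)\le\rho$. This family does not depend on the two samples. Put $V_0=\emptyset$. For $1\le i\le K$, choose $A_i\in\mathcal A$ to maximize $q(A_i\setminus V_{i-1})$, and put $V_i=V_{i-1}\cup A_i$.

Flipping $f^*$ on $A_i\cap V_{i-1}$ gives a member of $\mathcal F'$. So $\psi(A_i\cap V_{i-1})>-\rho$, and hence $\psi(A_i\setminus V_{i-1})\le2\rho$. Summing these bounds and using (7),

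$$q(V_i)\le2i\rho+2\sqrt{2iD\,Q(f^*)}\le4\sigma\sqrt i .$$

The greedy increments are nonincreasing, so

$$q(A\setminus V_{i-1})\le4\sigma/\sqrt i\qquad\text{for all }A\in\mathcal A,\ i\le K .$$

For $0\le j<I$, let $W_j=V_{4^{j+1}-1}\setminus V_{4^j-1}$. Then $q(W_j)\le8\sigma2^j$, and $q(A\cap W_j)\le4\sigma2^{-j}$ for all $A\in\mathcal A$. Apply Lemma A.4 on $W_j\cap M(f^*)$ and on $W_j\setminus M(f^*)$, with $\theta=e4^j$ and $u+j$ in place of $u$. This gives

$$\sup_{A\in\mathcal A}\big|(\hat\psi-\psi)(A\cap W_j)\big|\le C\sqrt{\sigma2^{-j}u(j+1)}+Cu(j+1).$$

The remaining parts satisfy $q(A\setminus V_{K-1})\le4\sigma/\log b$. By Bernstein's inequality and a union bound over $b^{8k}$ sets, their deviations are at most $C\sqrt{u\sigma}+Cu\log b$.

Adding these estimates, $\sup_{\mathcal A}|\hat\psi-\psi|\le C\sqrt{u\sigma}$ with probability at least $1-Ce^{-u}$. The set $\{\hat f_1\ne f^*\}$ lies in $\mathcal A$ and has $\hat\psi\le0$. Therefore $L(\hat f_1)\le L(f^*)+C\sqrt{u\sigma}$.

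In both cases, one of the two candidates has $L\le L(f^*)+C\sqrt{u\sigma}$. Apply Lemma A.5 to the second sample, with $C\sigma$ in place of $\sigma$. It gives $L(\hat f)\le L(f^*)+C\sqrt{u\sigma}$, as required. ∎

**Step 5: A rule with $a=C\big(k^{2/3}D^{1/3}+k\log\log(16n/k)\big)$.** Now let $J=\lceil\log_2\log(en/k)\rceil$ and $T=12k(J+1)$. Take a $q$-sample $S$, and put $R=S\cap M_0$. Let $\mathcal N\subseteq\mathcal H$ be a maximal family whose members pairwise disagree on more than $2T$ cells of $R$. Run the rule of Lemma A.6, with two fresh samples, on

$$\mathcal F=\{\mathrm{maj}(h_0,g,h):g\in\mathcal N,\ h\in\mathcal H\}.$$

Such a majority differs from $h_0$ exactly on $\{g\ne h_0\}\cap\{h\ne h_0\}$. These sets have at most $D$ cells, and they form a family of VC dimension $O(d)$.

*The class is small.* Let $\tau_j=b^{-2^{j+1}}$, so that $\tau_{j+1}=\tau_j^2$ and $\tau_J\le k/n$. Call $s\in M_0$ *light* if $q_s\le\tau_0$, and *heavy* otherwise. Partition the light cells into

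$$B_j=\{s\in M_0:\tau_j^2<q_s\le\tau_j\}\quad(0\le j<J),\qquad B_J=\{s\in M_0:q_s\le\tau_J\}.$$

By (5) and $q(\mathcal S)\le n$, we have $q(B_j)\le kb\tau_j^{-2}$ for every $j\le J$.

Fix $j$ and write $\tau=\tau_j$. Generate $R\cap B_j$ in two rounds, keeping each cell first with probability $q_s/\tau$ and then with probability $\tau$. The first round leaves at most $kb\tau^{-3}$ cells on average. By Sauer's lemma, the expected number of traces of the sets $\{h\ne h_0\}$ on these cells is at most

$$\sum_{i\le k}\frac{(kb\tau^{-3})^i}{i!}\le(eb\tau^{-3})^k\le\tau^{-4k}.$$

Each trace has at most $D$ cells. It keeps $12k$ or more of them in the second round with probability at most $(b\tau)^{12k}\le\tau^{6k}$.

Thus, except with probability $\sum_j\tau_j^{2k}\le2e^{-k}/b$, every $h\in\mathcal H$ differs from $h_0$ on at most $T$ light cells of $R$. Distinct members of $\mathcal N$ must then differ on some heavy cell. By (5), there are at most $kb^5$ heavy cells. Sauer's lemma, applied to these cells and then to each set $\{g\ne h_0\}$, gives

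$$|\mathcal F|\le(eb^5)^k(eb)^k\le b^{8k}.$$

*The class contains a good classifier.* By maximality, some $g^*\in\mathcal N$ disagrees with $h^*$ on at most $2T$ cells of $R$. For $f^*=\mathrm{maj}(h_0,g^*,h^*)$, we have

$$M(f^*)\subseteq M(h^*)\cup E,\qquad E=(M_0\setminus M(h^*))\cap M(g^*),\qquad |E\cap S|\le2T .$$

Since $|M_0\setminus M(h^*)|\le D$, the set $E$ belongs to a fixed family of at most $(eb)^k$ sets. By Chernoff's bound, $q(E)\le4T+Cu\log b$ with probability at least $1-e^{-u}$. Also $L(f^*)\le L(h^*)+q(E)$ and $Q(f^*)\le Q(h^*)+q(E)$.

Lemma A.6 and (8) now give, except with probability $Ce^{-u}+2e^{-k}/b$,

$$X\le C\big(T+u^{2/3}D^{1/3}+u\log^{5/2}b\big)\le C\,\frac uk\,\big(T+k^{2/3}D^{1/3}\big).$$

This is (6) with the stated value of $a$.

**Step 6: The sample size.** Combine Lemma A.3 with Lemma A.1 for $u=\log(2/\delta)$. With probability at least $1-\delta$, the final classifier has excess error at most

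$$\zeta+C\sqrt{\zeta\log(2/\delta)/m}+Ca/m,$$

where $a$ comes from Step 3 or Step 5, or equals $k$ if $D\le k$. Note that $\log\log(16x)/x\le c\Delta$ once $x\ge C\Delta^{-1}\log\log(16/\Delta)$. So, for the better of the rules, the sample size in the theorem makes the excess error at most $\zeta+\Delta=\epsilon$. ∎

### A.5 Proof of Theorem 4.3

**Step 1: The construction.** Take $(r,\nu)$ from Appendix A.2, and set

$$B=\lfloor D/(2r)\rfloor,\qquad t=\sqrt{\nu/B}\le1,\qquad \Gamma=2^D,\qquad n=\frac{rBt}{128\,\epsilon}.$$

By (2), $rBt\ge\sqrt{kD}/4\ge128$.

We use the class of Example 4.2, together with an anchor cell on which all hypotheses vanish. In each tree, level $i$ has $N_i$ nodes, with $N_0=1$, and each node at level $i-1$ has $n_i=\Gamma^3N_{i-1}$ children. Put $t_i=\Gamma/n_i$. Then

$$N_i=\Gamma^{3(2^i-1)},\qquad n_it_i=\Gamma,\qquad N_it_i^2=1/\Gamma. \tag{9}$$

Independently in each tree, plant a uniformly random path $\pi=(\pi_1,\dots,\pi_B)$. Planted nodes have label 1 and weight $t$. Every other node at level $i$ has weight $t_i$ and an independent fixed label, equal to 1 with probability $1/3$. The mass of a node is its weight divided by $n$. The total weight is at most $2D\,\Gamma^{3\cdot2^B}\le e^{e^D}\le n$, and the remaining mass goes to the anchor, with label 0.

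A rule using at most $n/2$ examples can be run on a Poisson sample of mean $n$, except with probability $e^{-n/8}$. We therefore consider such a sample, in which each node is drawn a Poisson number of times with mean equal to its weight. Let $\hat f$ be the output. Let $\mathcal R$ be $n$ times its excess error over the hypothesis given by the planted paths.

For each tree and level $i$, let $F_i$ be the set of unseen nodes at that level on which $\hat f=1$. Call $F_i$ *small* if $|F_i|\le7D/t_i$. Call a tree *quiet* if none of its planted nodes is drawn more than once.

**Step 2: Small sets miss the path.** We show that, for each tree and level,

$$\Pr(\text{the tree is quiet},\ F_i\text{ is small},\ \pi_i\in F_i)\le2\sqrt{7D/\Gamma}. \tag{10}$$

Condition on the tree being quiet and on the set $I$ of levels whose planted node is drawn. The path remains uniform, and we may assume $i\notin I$. The other trees, the anchor and the order of the examples act as independent randomness for the rule.

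Let $P_0$ be the law of the counts and observed labels in this tree when no path is planted. For a node $v$ at level $j\in I$, let $\chi_v$ indicate that $v$ is drawn exactly once and has label 1. For a node at level $j\notin I$, let $\chi_v$ indicate that $v$ is not drawn. Put $\alpha_j=\mathbb E_0\chi_v$. Then $\alpha_i\ge1/2$, and $n_j\alpha_j\ge n_jt_j/4\ge2$ for every $j$.

Given $\pi$, the data have density $\prod_j\chi_{\pi_j}/\alpha_j$ with respect to $P_0$. For $v$ at level $i$, let $W_v$ be the average of this density over the paths through $v$.

Two independent uniform paths through $v$ coincide down to level $j\ge i$ with probability $\prod_{i<l\le j}n_l^{-1}$. If $j$ is their last common level, the product of their densities has $P_0$-mean $\prod_{l\le j}\alpha_l^{-1}$. Hence

$$\mathbb E_0W_v^2\le\Big(\prod_{l\le i}\alpha_l^{-1}\Big)\sum_{j\ge i}2^{-(j-i)}\le4N_{i-1}.$$

By Cauchy–Schwarz and (9), the conditional probability of the event in (10) is

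$$\mathbb E_0\Big[\frac{\mathbb 1(F_i\text{ is small})}{N_i}\sum_{v\in F_i}W_v\Big]\le\sqrt{\frac{7D}{t_iN_i}}\cdot\sqrt{4N_{i-1}}=2\sqrt{7D/\Gamma}.$$

**Step 3: Large sets are costly.** By (9), the seen unplanted nodes have expected total weight at most $D/\Gamma$.

Given the paths, the sample and $\hat f$, the labels of the unseen unplanted nodes remain independent. Such a node at level $i$ contributes $t_i(1-2Y)$ to $\mathcal R$ if $\hat f=1$ there, and nothing otherwise. This contribution has mean $t_i/3$, and the total variance is at most $D/\Gamma$.

By the inequalities of Markov and Chebyshev, with probability at least $1-2D/\Gamma$, the unplanted nodes contribute at least

$$\frac13\sum_{\text{trees}}\sum_{i=1}^Bt_i\,(|F_i|-1)_+-2 \tag{11}$$

to $\mathcal R$. The planted nodes and the anchor contribute nonnegative amounts. So if some $F_i$ is not small, then $\mathcal R\ge D\ge rBt$.

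**Step 4: The excess error.** A tree is quiet with probability $((1+t)e^{-t})^B\ge e^{-t^2B/2}=e^{-\nu/2}$. Given that it is quiet, each planted node is drawn independently with probability $t/(1+t)\le1/2$. Call a tree *hard* if it is quiet and at least $B/2$ of its planted nodes are unseen. Each tree is hard with probability at least $\frac12e^{-\nu/2}$. By $(*)$, at least $r/16$ trees are hard with probability at least $ce^{-\nu/2}$.

Remove the events in (10), the failure of (11), and the event that the Poisson sample is too short. Their total probability is at most $CD^{3/2}2^{-D/2}$. Since $\nu\le D/C_0$ and $D\ge C_0$, an event of probability at least $ce^{-\nu/2}$ remains, with a smaller $c$.

On this event, either some $F_i$ is not small, or $\hat f$ misclassifies every unseen planted node of every hard tree. In both cases,

$$\mathcal R\ge\frac{rBt}{32}-2\ge\frac{rBt}{64}=2\epsilon n .$$

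So every rule with at most $n/2$ examples fails with probability greater than $\delta$ on some problem in the family. Since $n/2\ge c\sqrt{kD}/\epsilon$, the theorem follows. ∎
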